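# The Overhead of Blind Demixing at Finite Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a block is lost when $s$ sources send short packets simultaneously over unknown multipath channels. The block has $m$ samples, the receiver has $R$ antennas, the channels have $K$ i.i.d. Rayleigh taps, and the signal-to-noise ratio is $\rho=e^L\ge4$. We assume $R\le s\le m$ and $RK\le m$, and that no packet exceeds a constant multiple of its share of the block. Over all codes, linear or not, the largest mutual information per antenna is $(m-\Theta(\Lambda))L\pm O(m)$, with absolute constants, where

$$
\Lambda=s+\min\Big\{sK,\ \sqrt{RmK},\ RK+\frac{sL}{\log(e+sL/(RK))}\Big\}.
$$

The overhead therefore depends on the precision of the measurements, and it can be far below the $sK$ samples needed to learn the channels. The better of two classical scheduled schemes attains it. Our main contribution is the converse. It rests on an inequality that bounds the entropy of a signal by a determinant of its shifts, and on an extrapolation lemma for shift orbits of approximately low rank. For one antenna we deduce bounds for decoding from a single block. We also give linear encoders that deliver $N$ symbols per source at noise-level average accuracy from $sN+O(K+s\log\rho)$ bilinear measurements.

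## I. Introduction

In blind demixing, a receiver observes the sum of $s$ signals, each convolved with its own unknown filter of length $K$. A leading application is the Internet of Things, where many devices send short messages and channel training can take longer than the messages themselves [1], [4], [6]. The basic question there is how many samples must be spent on not knowing the channels.

The algorithmic literature studies messages of length $N$ encoded by Gaussian matrices. Ling and Strohmer [3] extended the convex method of [2] to several sources. Jung, Krahmer and Stöger [4] reduced its sample size to $s(K+N)$, up to incoherence and logarithmic factors. Faster nonconvex methods were analyzed in [5], [6], and modulated inputs in [8]. Building on [7], Dong and Shi [1] proved that unregularized Wirtinger flow succeeds from $s^2K\,\mathrm{polylog}\,m$ samples when $K=N$, and they expected $sK\,\mathrm{polylog}\,m$ to suffice. All of these methods recover the channels along with the messages. They therefore cannot go below the parameter count $s(K+N-1)$. A communication receiver, however, needs only the messages, and the encoders can be designed.

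Information theory treats the messages alone. At high signal-to-noise ratio (SNR), a single source loses $K$ samples per block [10], [11]. Multi-antenna links were studied in [9], [14], and multiple access over flat fading in [12], [13]. These capacity formulations allow a few sources to occupy one block while the others wait. They do not say what happens when every source has only a short packet and all packets share one block.

Two classical schemes do serve all sources at once [15]. One gives each source a narrow band, on which its channel has few significant dimensions [16]. The other cuts the block into short multicarrier symbols, each with a cyclic prefix. To our knowledge, no matching converse was known. A general code might overlap the sources in time and frequency, stack them at different power levels, or use nonlinear waveforms whose delayed copies nearly coincide.

In this paper we prove that no such code improves on the better of the two schemes by more than a constant factor in overhead and a constant number of nats per sample and antenna. The result is nonasymptotic. It holds under the Rayleigh model and the size conditions of Section II. For one antenna, the overhead has order $s+K$ as long as $s\log\rho\le K$. It then grows almost linearly in $s\log\rho$, and finally saturates at $s+\min\{sK,\sqrt{mK}\}$. The loss of rate in the middle range is invisible both to noiseless identifiability and to degrees-of-freedom analysis.

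Several ideas in the proof have precedents. Comparing a system with its leave-one-out versions is central to [7] and [1]; here whole sources are left out. Li and Özgür [17] used the growth of shifted subspaces to obtain a square-root converse for linear interference alignment. Annihilating filters go back to Prony, see [19], and decimation is used in super-resolution [18]. The new ingredients are Lemmas 1 and 2, whose dimension-free bounds apply to arbitrary codes at finite SNR.

*Notations.* Logarithms are natural, and $[s]=\{1,\dots,s\}$. We write $\mathsf H$, $\mathsf h$ and $I$ for entropy, differential entropy and mutual information. The symbols $c_0$, $C$, $C_0$, $C_1$, and the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, are absolute. The value of $C$ may change from line to line. Sums over $u<K$ start at $u=0$.

## II. Problem Formulation

Let $\zeta_j=e^{-2\pi\mathrm ij/m}$ and $\mathbf Z=\mathrm{diag}(\zeta_1,\dots,\zeta_m)$. This unitary matrix is the cyclic delay written in the Fourier basis. We identify a filter with the polynomial $h(z)=\sum_{u<K}h_uz^u$. Source $i$ transmits $\mathbf c_i\in\mathbb C^m$, and antenna $r$ receives

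$$
\mathbf y^{(r)}=\sum_{i=1}^s h_i^{(r)}(\mathbf Z)\,\mathbf c_i+\mathbf e^{(r)},\qquad \|\mathbf c_i\|_2^2\le\frac{m\rho}{s}.\tag{1}
$$

All taps are independent $\mathcal{CN}(0,1/K)$ variables, and the noise vectors are independent $\mathcal{CN}(\mathbf 0,\mathbf I_m)$. The collection $\mathbf h$ of all taps is unknown to the sources and to the receiver. We write $\mathbf Y\in\mathbb C^{m\times R}$ for the observations and $\mathbf c=(\mathbf c_1,\dots,\mathbf c_s)$.

For $R=1$ and linear encoders $c_{ij}=m^{-1/2}\mathbf x_i^*\mathbf a_{ij}$, equation (1) is the bilinear model $y_j=\sum_i\mathbf b_j^*\mathbf h_i\mathbf x_i^*\mathbf a_{ij}+e_j$ of [1]. Throughout we assume

$$
R\le s\le m,\qquad RK\le m,\qquad \rho\ge4,\qquad L:=\log\rho .\tag{2}
$$

Even with known channels, a block carries at most $Rm\log(1+\rho)\approx RmL$ nats. The share of one source is thus $RmL/s$ nats.

**Definition 1 (Short-packet code).** A short-packet code consists of independent random vectors $\mathbf c_1,\dots,\mathbf c_s$, independent of the channels and the noise. Each obeys the energy bound in (1) and takes at most $\rho^{4Rm/s}$ values. Let $\mathsf C$ be the supremum of $I(\mathbf c;\mathbf Y)$ over all such codes.

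The factor 4 could be replaced by any constant that is at least 1. Some such bound is needed to express that the packets are short, since otherwise $R$ sources could take over the block. The bound holds automatically when equal packets are decoded from a single block, as in Corollary 1.

## III. Main Results

### A. Two Transmission Schemes

Both schemes use $q$ windows of $n_1$ subcarriers each. Source $i$ uses the $n_0$ consecutive subcarriers $(i-1)n_0,\dots,in_0-1$ modulo $n_1$, in every window. We keep $sn_0\le Rn_1$, so that at most $R$ sources share a subcarrier.

- **Narrowband scheme.** Take $q=1$, $n_1=m$ and $n_0=\lfloor Rm/s\rfloor$. The subcarriers are the coordinates in (1).
- **Prefix scheme.** Take $n_0=\lceil\sqrt{RmK}/s\rceil$, $n_1=\lceil sn_0/R\rceil$ and $q=\lfloor m/(n_1+K-1)\rfloor$. In the time domain, each window is the unitary inverse Fourier transform of its $n_1$ symbols, preceded by a cyclic prefix of length $K-1$. The receiver discards the prefixes.

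Both schemes are scheduled: each source knows its index.

### B. Theoretical Results

Define

$$
\Lambda=s+\min\Big\{sK,\ \sqrt{RmK},\ RK+\frac{sL}{\log(e+sL/(RK))}\Big\}.\tag{3}
$$

By (2), $\Lambda\le2m$.

**Theorem 1.** *Under (1) and (2),*

$$
(m-C\Lambda)L-Cm\ \le\ \frac{\mathsf C}{R}\ \le\ (m-c_0\Lambda)L+Cm .\tag{4}
$$

*The lower bound is achieved by one of the two schemes above. Moreover, if $\rho\ge C$, then every short-packet code with $I(\mathbf c;\mathbf Y)\ge\frac34RmL$ satisfies*

$$
I(\mathbf h;\mathbf Y\mid\mathbf c)\ \ge\ c_0R\Lambda L.\tag{5}
$$

Inequality (5) says that a receiver cannot learn the packets at a high rate without also learning a definite amount about the channels. It has no additive error term.

When $\Lambda L\lesssim m$, (4) says that unknown channels cost at most a constant number of nats per sample and antenna. When $\Lambda L\gg m$, it determines the order of the loss. There are three ranges of SNR.

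1. If $sL\le RK$, then $s+RK\le\Lambda\le s+2RK$. The channel length is paid for $R$ times, however many sources there are.
2. As $L$ increases further, the overhead grows like $s+sL/\log(e+sL/(RK))$.
3. It saturates at $s+\min\{sK,\sqrt{RmK}\}$.

For an example of the middle range, take $R=1$, $K\asymp sL^{1/2}$, $m\asymp sL^{7/4}$ and $s\ge L\to\infty$. Then $\Lambda\asymp sL/\log L$, so $K\ll\Lambda\ll\sqrt{mK}$ and $\Lambda L\gg m$. Here the SNR may grow arbitrarily slowly compared with the number of sources.

We next consider analog messages $\mathbf x_i\in\mathbb D^d$, where $\mathbb D$ is the closed unit disk. We say that encoders obeying (1), together with an estimator, have *accuracy $\gamma$* if, for all messages and all $i$,

$$
\frac1d\sum_{j=1}^d\mathbb E\,|\hat x_{ij}-x_{ij}|^{1/2}\le\gamma\rho^{-1/4}.\tag{6}
$$

For bounded $\gamma$, a typical symbol then has an error of the order $\rho^{-1/2}$ of the noise. The exponent $1/2$ keeps deep fades from dominating the average.

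**Theorem 2.** *Let $R=1$ and assume (2).*

*(a) If $m\ge2C\Lambda$, there are linear encoders $\mathbf c_i=\mathbf A_i(1,\mathbf x_i)$ with $sd\ge m-C\Lambda$ and accuracy $O(1)$. The estimator consists of a least-squares fit and one division per symbol.*

*(b) For each $\gamma\ge1$ there is a constant $C_\gamma$ such that, if $\rho\ge C_\gamma$, all encoders with accuracy $\gamma$, linear or not, satisfy $sd\le m-c_0\Lambda+C_\gamma m/L$.*

Since $\Lambda\le s+K+sL$, part (a) delivers at least $N$ symbols per source from $sN+O(K+s\log\rho)$ bilinear measurements. For $K\gg N+\log\rho$ and large $s$, this is much smaller than the count $s(K+N-1)$ that limits [1], [3]–[6]. The gain comes from designing the encoders and not recovering the channels.

Finally, consider equal packets decoded from one block, with the per-source error criterion of [23].

**Corollary 1.** *Let $R=1$, assume (2), and let $0<\epsilon\le1/2$. Let $b^\star$ be the largest packet size, in nats, that can be decoded from one block with error probability at most $\epsilon$, averaged over sources and uniform messages. Then*

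$$
(m-C\Lambda)L-Cm\log\frac1\epsilon\ \le\ sb^\star\ \le\ \frac{(m-c_0\Lambda)L+Cm}{1-\epsilon}.
$$

For $L\ge2$ and $\epsilon=1/L$, this gives $sb^\star=(m-\Theta(\Lambda))L\pm O(m\log L)$. Theorem 2 and Corollary 1 are proved in Appendix F.

## IV. Entropy Analysis for Blind Demixing

This section proves Theorem 1. For $A\subseteq[s]$ and an integer interval $\mathcal J$, let

$$
\mathbf\Sigma_{A,\mathcal J}=\mathbf I+\frac1K\sum_{i\in A}\sum_{u\in\mathcal J}\mathbf Z^u\mathbf c_i\mathbf c_i^*\mathbf Z^{-u}.
$$

Put $f(A)=\log\det\mathbf\Sigma_{A,[0,K)}$ and $W=\mathbb Ef([s])$. Given $\mathbf c$, the columns of $\mathbf Y$ are independent Gaussian vectors with covariance $\mathbf\Sigma_{[s],[0,K)}$. Their unconditional mean energy is at most $m(1+\rho)$. Hence

$$
I(\mathbf h;\mathbf Y\mid\mathbf c)=RW,\qquad I(\mathbf c;\mathbf Y)\le Rm\log(1+\rho)-RW.\tag{7}
$$

The converse amounts to showing that a code with small $W$ has a low rate. The proof has four steps.

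- **Bounding entropy by shifts.** A signal of high entropy has nearly independent shifts (Lemma 1).
- **Extrapolating low rank.** If $K$ shifts of a codeword have approximately low rank, so do $n\ge K$ shifts, at a controlled loss of precision (Lemma 2).
- **Leaving out sources.** If $W$ is small, most sources add little rank to a random half of the others. The first two steps then bound the rate (Lemma 3).
- **Matching the bound.** The two schemes attain (4) (Lemma 4).

### A. Bounding Entropy by Shifts

Let $\mathcal K_n(\mathbf Y)=[\mathbf Y,\mathbf Z\mathbf Y,\dots,\mathbf Z^{n-1}\mathbf Y]\in\mathbb C^{m\times nR}$.

**Lemma 1.** *Let $\mathbf Y$ be any random $m\times R$ matrix with a bounded density and finite second moments. Fix $\mathbf\Sigma\succ0$ and $1\le n\le m$, and put $\mathbf T=\frac1m\mathcal K_n(\mathbf Y)^*\mathbf\Sigma^{-1}\mathcal K_n(\mathbf Y)$. Then*

$$
\mathsf h(\mathbf Y)\le Rm\log(\pi e)+2Rm+R\log\det\mathbf\Sigma+\Big(R+\frac mn\Big)\mathbb E\log\det(\mathbf I+\mathbf T).
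$$

*Proof.* See Appendix B. ∎

**Remark 1.** The proof draws a random filter of length $n$ that nearly annihilates $\mathbf Y$. The determinant bounds both the cost of describing this filter and the volume that it contracts.

### B. Extrapolating Low Rank

**Lemma 2.** *Let $0\le\nu<K\le n$ be integers. Let $\|\cdot\|_a$ and $\|\cdot\|_b$ be Hilbert norms on $\mathbb C^m$ with $\|\mathbf Z^u\mathbf v\|_b\le\|\mathbf v\|_a$ for all $\mathbf v$ and all $-K\le u\le n+K$. Suppose that a vector $\mathbf v$ and a subspace $S$ of dimension at most $\nu$ satisfy*

$$
\frac1K\sum_{u<K}\mathrm{dist}_a(\mathbf Z^u\mathbf v,S)^2\le\varepsilon^2 .
$$

*Then some subspace $S'$ of dimension at most $2\nu$ satisfies*

$$
\frac1n\sum_{u<n}\mathrm{dist}_b(\mathbf Z^u\mathbf v,S')^2\le\Big(\frac{C_1n}{K}\Big)^{2\nu+2}\varepsilon^2 .
$$

*Proof.* See Appendix C. ∎

**Remark 2.** The loss depends on the ratio $n/K$ rather than on $n$. This is what produces the logarithm in (3).

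### C. Leaving Out Sources

**Lemma 3.** *Let $C_0=4C_1$. Suppose that the integers $\nu,n$ satisfy*

$$
0\le\nu<K\le n\le m,\qquad nR\le2m,\qquad (C_0n/K)^{2\nu+2}\le\rho^{1/4}.\tag{8}
$$

*Then every short-packet code satisfies, with $w=W/L$,*

$$
\frac{I(\mathbf c;\mathbf Y)}{RmL}\le\frac12+\frac{30}{L}+\frac{32w}{s(\nu+1)}+\frac{12nw}{mK}+\frac{12\nu s}{nR}.\tag{9}
$$

*Proof.* See Appendix D. ∎

### D. Establishing the Converse

Assume that $L\ge240$, that $\rho\ge C_0^8$, and that $I(\mathbf c;\mathbf Y)\ge\frac34RmL$. We prove three lower bounds on $w=W/L$.

*First bound.* Apply Lemma 3 with $\nu=0$ and $n=K$. Since $s\le m$, we get $\frac18\le44w/s$. Thus $w\ge s/352$.

*Second bound.* Apply Lemma 1 with $\mathbf\Sigma=\mathbf I$ and $n=K$. Given $\mathbf c$, we have

$$
\mathbb E\,\mathcal K_K(\mathbf Y)\mathcal K_K(\mathbf Y)^*\preceq RK\,\mathbf\Sigma_{[s],[0,2K)} .
$$

Jensen's inequality and Lemma 5(a) give $\mathbb E\log\det(\mathbf I+\mathbf T)\le m\log(1+RK/m)+2W\le RK+2W$. Also $\mathsf h(\mathbf Y\mid\mathbf c)\ge Rm\log(\pi e)$ and $R\le m/K$. Therefore

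$$
I(\mathbf c;\mathbf Y)\le4Rm+4mW/K,
$$

which implies $w\ge RK/8$.

*Third bound.* Put $x=sL/(RK)$ and

$$
X=\min\big\{sK,\ \sqrt{RmK},\ sL/\log(e+x)\big\}\le m .
$$

Let $a\le1/192$ be an absolute constant with $4a(1+\log(2C_0))\le1/4$. If $X\le\max\{s/a,RK\}$, the first two bounds already show that $w$ is at least an absolute constant times $X$. Otherwise take

$$
\nu=\lfloor aX/s\rfloor\ge1,\qquad n=\lceil X/R\rceil\le 2X/R .
$$

Then $\nu<K\le n\le m$ and $nR\le2m$. Since $n/K\le2x$,

$$
(2\nu+2)\log\frac{C_0n}{K}\le\frac{4aL}{\log(e+x)}\log(2C_0x)\le\frac L4 .
$$

So (8) holds. In (9), the last term is at most $12a\le1/16$. The term before it is at most $24w/X$, because $X^2\le RmK$. Hence

$$
\frac1{16}\le\Big(\frac{32}{a}+24\Big)\frac wX .
$$

Since $\Lambda\le s+RK+X$, the three bounds give $w\ge c_0\Lambda$. By (7), this proves (5), and also the upper bound in (4) for these codes.

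A code with $I(\mathbf c;\mathbf Y)<\frac34RmL$ satisfies that upper bound with $c_0=1/8$, because $\Lambda\le2m$. If $\rho$ is below the absolute threshold assumed above, then $\Lambda L=O(m)$, and the upper bound follows from (7).

### E. Establishing Achievability

**Lemma 4.** *With suitable independent uniform symbols, both schemes are short-packet codes. They achieve $I(\mathbf c;\mathbf Y)/R\ge(m-C\Lambda')L-10m$, where*

$$
\Lambda'=s+\min\Big\{sK,\ RK+\frac{sL}{\log(e+sL/(RK))}\Big\}
$$

*for the narrowband scheme, and $\Lambda'=s+\sqrt{RmK}$ for the prefix scheme.*

*Proof.* See Appendix E. ∎

The smaller of the two values of $\Lambda'$ is $\Lambda$. This completes the proof of Theorem 1.

## V. Conclusion

We have determined the overhead of blind demixing for short packets over Rayleigh multipath channels, over all codes and at finite SNR. The result is tight up to a constant factor and a constant number of nats per sample and antenna. The overhead is set by the precision to which the channels must be resolved, and it can be much smaller than their number of parameters.

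The constants in our proof are large and have not been optimized. The converse covers unscheduled codes, but both matching schemes are scheduled. It remains open whether encoders drawn independently at random, decoded by a method as simple as Wirtinger flow, can reach the same overhead.

## Appendix A: Technical Lemmas

**Lemma 5.**

*(a) The function $f$ is nondecreasing and submodular, with $f(\emptyset)=0$. If $\mathcal J$ is covered by $t$ intervals of length $K$, then $\log\det\mathbf\Sigma_{A,\mathcal J}\le t\,f([s])$.*

*(b) Let $\mathbf M$ be a random matrix and $\mathbf\Pi$ a fixed orthogonal projection of rank at most $k$. If $\mathbb E\|\mathbf M\|_F^2\le Dx$ and $\mathbb E\|(\mathbf I-\mathbf\Pi)\mathbf M\|_F^2\le D'$, then*

$$
\mathbb E\log\det(\mathbf I+\mathbf M^*\mathbf M)\le k\log(1+x)+D+D'.
$$

*(c) If $\mathbf G$ is $R\times R'$ with $R'\le R$ and independent $\mathcal{CN}(0,1)$ entries, then $\mathbb E\log\det(\mathbf G^*\mathbf G/R)\ge-2R$.*

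*Proof.* For positive semidefinite $\mathbf P,\mathbf Q$,

$$
\log\det(\mathbf I+\mathbf P+\mathbf Q)-\log\det(\mathbf I+\mathbf P)=\log\det\big(\mathbf I+\mathbf Q^{1/2}(\mathbf I+\mathbf P)^{-1}\mathbf Q^{1/2}\big).
$$

This is nonnegative and nonincreasing in $\mathbf P$, which gives submodularity and subadditivity. Translating an interval conjugates $\mathbf\Sigma_{A,\mathcal J}$ by a unitary matrix, so (a) follows.

For (b), subadditivity gives

$$
\log\det(\mathbf I+\mathbf M^*\mathbf M)\le k\log(1+\|\mathbf M\|_F^2/k)+\|(\mathbf I-\mathbf\Pi)\mathbf M\|_F^2,
$$

where the first term is absent if $k=0$. Apply Jensen's inequality and $1+Dx/k\le(1+x)e^{D/k}$.

For (c), Gram–Schmidt orthogonalization shows that the expectation equals $\sum_{l=R-R'+1}^R(\psi(l)-\log R)$, where $\psi$ is the digamma function. Every term is negative, so the sum is smallest for $R'=R$. Now use $\psi(l)\ge\log l-1$ and $\log R!\ge R\log R-R$. ∎

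**Lemma 6.** *Let $g(z)=\sum_{l=0}^\nu g_lz^l$ with $\sum_l|g_l|^2=1$, and let $J\ge\nu+1$. There is a sequence $(\phi_u)_{u\in\mathbb Z}$ with $\sum_lg_l\phi_{u-l}=\mathbf 1\{u=0\}$ and*

$$
|\phi_u|\le\Phi:=e^{\nu+1}\Big(\frac{8eJ}{\nu+1}\Big)^{\nu}\qquad\text{for }|u|\le J .
$$

*Proof.* Put $\eta=(\nu+1)/J\le1$. Let $g_*$ be the leading coefficient of $g$, and let $a_l$ be the moduli of its roots. Then $1\le\max_{|z|=1}|g|\le|g_*|\prod_l(1+a_l)$. On the circle $|z|=t$ we therefore have

$$
|g(z)|\ge\prod_l\frac{|t-a_l|}{1+a_l}.
$$

Average the logarithm of each factor over $t\in[1,1+\eta]$. If $a_l\le3$, the average is at least $\log(\eta/(2e))-\log4$. If $a_l>3$, the factor is at least $1/4$. So on some such circle, $|g|\ge(\eta/(8e))^\nu$.

Let $\phi_u$ be the Laurent coefficients of $1/g$ on this circle. Cauchy's estimate and $(1+\eta)^J\le e^{\nu+1}$ give the bound. ∎

**Lemma 7 (Batson, Spielman and Srivastava [22]).** *For every subspace $V\subseteq\mathbb R^n$ there are weights $w_j\ge0$, at most $4\dim V$ of them nonzero, such that $\|\mathbf v\|_2^2\le\sum_jw_jv_j^2\le9\|\mathbf v\|_2^2$ for all $\mathbf v\in V$.*

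## Appendix B: Proof of Lemma 1

Put $\mathbf M=(\mathbf I+\mathbf T)^{-1}$ and $D=\mathbb E\log\det(\mathbf I+\mathbf T)$. Given $\mathbf Y$, draw $\mathbf G\in\mathbb C^{nR\times R}$ with independent columns of law $\mathcal{CN}(\mathbf 0,\mathbf M/(nR))$. Set $\mathbf V=\mathcal K_n(\mathbf Y)\mathbf G$.

Split $\mathbf G$ into $R\times R$ blocks $\mathbf G_0,\dots,\mathbf G_{n-1}$, and let $\mathbf\Gamma_j=\sum_u\zeta_j^u\mathbf G_u$. Row $j$ of $\mathbf V$ is row $j$ of $\mathbf Y$ multiplied by $\mathbf\Gamma_j$, which is almost surely invertible. A change of variables gives

$$
\mathsf h(\mathbf Y)=I(\mathbf Y;\mathbf G)+\mathsf h(\mathbf V\mid\mathbf G)-\sum_{j=1}^m\mathbb E\log|\det\mathbf\Gamma_j|^2.\tag{10}
$$

We bound the three terms.

1. Since $\mathbf M\preceq\mathbf I$, the relative entropy of $\mathcal{CN}(\mathbf 0,\mathbf M)$ with respect to $\mathcal{CN}(\mathbf 0,\mathbf I)$ is $\mathrm{tr}(\mathbf M-\mathbf I)-\log\det\mathbf M\le-\log\det\mathbf M$. Comparing the conditional law of $\mathbf G$ with a fixed isotropic Gaussian law gives $I(\mathbf Y;\mathbf G)\le RD$.

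2. Each column $\mathbf v$ of $\mathbf V$ satisfies $\mathbb E\,\mathbf v^*\mathbf\Sigma^{-1}\mathbf v=\frac m{nR}\mathbb E\,\mathrm{tr}(\mathbf T\mathbf M)\le m$. By the Gaussian maximum-entropy bound,
$$
\mathsf h(\mathbf V\mid\mathbf G)\le Rm\log(\pi e)+R\log\det\mathbf\Sigma .
$$

3. Write $\mathbf\Gamma_j=\sqrt n\,\mathbf Q_j^*\mathbf G$, where $\mathbf Q_j^*=n^{-1/2}[\mathbf I_R,\zeta_j\mathbf I_R,\dots,\zeta_j^{n-1}\mathbf I_R]$. Given $\mathbf Y$, the columns of $\mathbf\Gamma_j$ are independent Gaussian vectors with covariance $\mathbf Q_j^*\mathbf M\mathbf Q_j/R$. By Lemma 5(c),
$$
\mathbb E\big[\log|\det\mathbf\Gamma_j|^2\,\big|\,\mathbf Y\big]\ge\log\det(\mathbf Q_j^*\mathbf M\mathbf Q_j)-2R\ge\mathrm{tr}\big(\mathbf Q_j^*(\log\mathbf M)\mathbf Q_j\big)-2R .
$$
The last step uses $\mathbf Q_j^*\mathbf Q_j=\mathbf I$ and the scalar Jensen inequality in an eigenbasis of $\mathbf Q_j^*\mathbf M\mathbf Q_j$. Because $n\le m$, we have $\sum_j\mathbf Q_j\mathbf Q_j^*=\frac mn\mathbf I$. The sum in (10) is therefore at least $-\frac mnD-2Rm$.

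Substituting these bounds into (10) proves the lemma. ∎

## Appendix C: Proof of Lemma 2

Let $k=\lfloor K/(\nu+1)\rfloor\ge K/(2(\nu+1))$ and $J=\lceil n/k\rceil$. Then

$$
\nu+1\le J\le3(\nu+1)n/K,\qquad kJ\le n+K\le 2n .
$$

*A recurrence with step $k$.* For $0\le r<k$, put

$$
\varepsilon_r^2=\sum_{l=0}^\nu\mathrm{dist}_a(\mathbf Z^{r+kl}\mathbf v,S)^2 .
$$

The indices $r+kl$ are distinct and lie in $[0,K)$. So the average of $\varepsilon_r^2$ over $r$ is at most $\bar\varepsilon^2:=2(\nu+1)\varepsilon^2$. Choose $r_0$ with $\varepsilon_{r_0}\le\bar\varepsilon$.

The projections onto $S$ of the $\nu+1$ vectors $\mathbf Z^{r_0+kl}\mathbf v$ are linearly dependent. Let $(g_l)$ be a dependence of unit norm, and let $g(z)=\sum_lg_lz^l$. By the Cauchy–Schwarz inequality,

$$
\mathbf d:=\mathbf Z^{r_0}g(\mathbf Z^k)\mathbf v\quad\text{satisfies}\quad\|\mathbf d\|_a\le\bar\varepsilon .
$$

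*Solving the recurrence from both ends.* Take $\phi$ and $\Phi$ from Lemma 6. For $0\le j<J$, let $p_j(z)=\sum_{u<J}\phi_{u-j}z^u$. The polynomials $p_jg$ and $z^j$ have the same coefficients in degrees $\nu,\dots,J-1$. Hence

$$
z^j=p_j(z)g(z)+\sum_{l<\nu}\alpha_{jl}z^l+z^J\sum_{l<\nu}\alpha'_{jl}z^l,
$$

where all $|\alpha_{jl}|$ and $|\alpha'_{jl}|$ are at most $1+\sqrt{\nu+1}\,\Phi$. Substitute $z=\mathbf Z^k$ and apply the result to $\mathbf Z^r\mathbf v$:

$$
\mathbf Z^{r+kj}\mathbf v=\sum_{u<J}\phi_{u-j}\mathbf Z^{r-r_0+ku}\mathbf d+\sum_{l<\nu}\alpha_{jl}\mathbf Z^{r+kl}\mathbf v+\mathbf Z^{kJ}\sum_{l<\nu}\alpha'_{jl}\mathbf Z^{r+kl}\mathbf v .
$$

Let $S'=S+\mathbf Z^{kJ}S$. The shifts $r-r_0+ku$, $0$ and $kJ$ all lie in $[-K,n+K]$. The assumption on the norms gives

$$
\mathrm{dist}_b(\mathbf Z^{r+kj}\mathbf v,S')\le J\Phi\bar\varepsilon+4(\nu+1)\Phi\varepsilon_r\le4J\Phi(\bar\varepsilon+\varepsilon_r).
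$$

The indices $r+kj$ cover $[0,n)$, and there are at most $2n$ of them. Squaring and summing yields

$$
\frac1n\sum_{u<n}\mathrm{dist}_b(\mathbf Z^u\mathbf v,S')^2\le256(\nu+1)J^2\Phi^2\varepsilon^2 .
$$

Finally, $J\le3(\nu+1)n/K$ and $\Phi\le e^{\nu+1}(24en/K)^\nu$. The right side is thus at most $(C_1n/K)^{2\nu+2}\varepsilon^2$. ∎

## Appendix D: Proof of Lemma 3

*Step 1: Raising the noise level.* Let $\beta=\sqrt\rho$. Obtain $\mathbf Y'$ from $\mathbf Y$ by adding independent Gaussian noise of variance $\beta-1$ to every entry. Then

$$
I(\mathbf c;\mathbf Y)-I(\mathbf c;\mathbf Y')=I(\mathbf c;\mathbf Y\mid\mathbf Y')\le I(\mathbf c,\mathbf h;\mathbf Y\mid\mathbf Y').
$$

The right side equals $\mathsf h(\mathbf Y)-\mathsf h(\mathbf Y')+Rm\log\beta$, which is at most $RmL/2$.

*Step 2: Splitting the sources.* For $A\subseteq[s]$ with complement $B$, independence of the sources gives

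$$
I(\mathbf c;\mathbf Y')\le I(\mathbf c_B;\mathbf Y'\mid\mathbf c_A)+I(\mathbf c_A;\mathbf Y'\mid\mathbf c_B).
$$

Averaging over a uniformly random $A$, we obtain

$$
I(\mathbf c;\mathbf Y)\le\tfrac12RmL+2\,\mathbb E_A\,I(\mathbf c_B;\mathbf Y'\mid\mathbf c_A).\tag{11}
$$

*Step 3: Revealing the exceptional sources.* For $i\in B$, put $E_i=f(A\cup\{i\})-f(A)$. For every value of $\mathbf c$, symmetry and submodularity give

$$
\mathbb E_A\sum_{i\notin A}E_i=\mathbb E_A\sum_{i\in A}\big(f(A)-f(A\setminus\{i\})\big)\le\mathbb E_Af(A)\le f([s]).
$$

Let $F=\{i\in B:E_i>(\nu+1)L/4\}$. Averaged over $A$ and $\mathbf c$, its size is at most $4w/(\nu+1)$. Each codeword has at most $\rho^{4Rm/s}$ values, so

$$
\mathbb E_A\,\mathsf H(F,\mathbf c_F)\le s\log2+\frac{16RmLw}{s(\nu+1)}.\tag{12}
$$

For fixed $A$, let $V=(\mathbf c_A,F,\mathbf c_F)$, which is a function of $\mathbf c$. Since $\mathsf h(\mathbf Y'\mid\mathbf c)\ge Rm\log(\pi e\beta)$,

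$$
I(\mathbf c_B;\mathbf Y'\mid\mathbf c_A)\le\mathsf H(F,\mathbf c_F)+\mathsf h(\mathbf Y'\mid V)-Rm\log(\pi e\beta).\tag{13}
$$

*Step 4: The remaining sources have low rank.* Fix $A$ and $\mathbf c$. Put $\mathbf\Sigma=\mathbf\Sigma_{A\cup F,[-K,2n+2K)}$, which depends only on $V$. By Lemma 5(a),

$$
\log\det\mathbf\Sigma\le\frac{6n}{K}f([s]).\tag{14}
$$

Define $\|\mathbf v\|_a^2=\mathbf v^*\mathbf\Sigma_{A,[0,K)}^{-1}\mathbf v$ and $\|\mathbf v\|_b^2=\mathbf v^*\mathbf\Sigma^{-1}\mathbf v$. For $-K\le u\le2n+K$,

$$
\mathbf Z^u\mathbf\Sigma_{A\cup F,[0,K)}\mathbf Z^{-u}\preceq\mathbf\Sigma .\tag{15}
$$

In particular, $\|\mathbf Z^u\mathbf v\|_b\le\|\mathbf v\|_a$ for these $u$.

Let $i\in B\setminus F$. Let $\lambda_l$ be the eigenvalues of the Gram matrix of $K^{-1/2}\mathbf Z^u\mathbf c_i$, $u<K$, in the norm $\|\cdot\|_a$. Then

$$
\sum_l\log(1+\lambda_l)=E_i\le(\nu+1)L/4 .
$$

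So at most $\nu$ eigenvalues exceed $\rho^{1/4}$. By concavity of the logarithm, each of the others satisfies $\lambda_l\le(4/L)\rho^{1/4}\log(1+\lambda_l)$. Their sum is therefore at most $(\nu+1)\rho^{1/4}$.

By the singular value decomposition, the hypothesis of Lemma 2 holds for $\mathbf c_i$ with $\varepsilon^2=(\nu+1)\rho^{1/4}$. Apply that lemma with $2n$ in place of $n$, and use (8) and $\nu+1\le2^{2\nu+2}$. We obtain a subspace $S_i'$ of dimension at most $2\nu$ with

$$
\sum_{u<2n}\mathrm{dist}_b(\mathbf Z^u\mathbf c_i,S_i')^2\le2n\beta.\tag{16}
$$

Let $S=\sum_{i\in B\setminus F}S_i'$, so that $\dim S\le2\nu s$.

Consider one column $\mathbf y'$ of $\mathbf Y'$. Given $\mathbf c$, it is a sum of independent centered terms. The noise and the sources in $A\cup F$ together have covariance at most $\beta\mathbf\Sigma_{A\cup F,[0,K)}$. By (15), they contribute at most $\beta m$ to each $\mathbb E\,\mathrm{dist}_b(\mathbf Z^u\mathbf y',S)^2$ with $u<n$. By (16) and $n+K\le2n$, every other source contributes at most $2n\beta$ to the sum over $u<n$. Since $s\le m$,

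$$
\sum_{u<n}\mathbb E\big[\mathrm{dist}_b(\mathbf Z^u\mathbf y',S)^2\,\big|\,\mathbf c\big]\le3nm\beta .
$$

Now let $\mathbf M=(m\beta\mathbf\Sigma)^{-1/2}\mathcal K_n(\mathbf Y')$, and let $\mathbf\Pi$ project onto $\mathbf\Sigma^{-1/2}S$. Given $\mathbf c$, we have

$$
\mathbb E\|\mathbf M\|_F^2\le nR(1+\sqrt\rho),\qquad\mathbb E\|(\mathbf I-\mathbf\Pi)\mathbf M\|_F^2\le3nR .
$$

Lemma 5(b) and $2+\sqrt\rho\le\rho$ give

$$
\mathbb E\log\det(\mathbf I+\mathbf M^*\mathbf M)\le2\nu sL+4nR.\tag{17}
$$

*Step 5: Combining the bounds.* Apply Lemma 1 to $\mathbf Y'$, conditionally on $V$, with the matrix $\beta\mathbf\Sigma$. Its matrix $\mathbf T$ is $\mathbf M^*\mathbf M$. Using (14), (17) and $R+m/n\le3m/n$, we get

$$
\mathsf h(\mathbf Y'\mid V)-Rm\log(\pi e\beta)\le14Rm+\frac{6nRW}{K}+\frac{6\nu smL}{n}.
$$

Insert this and (12) into (13), and then into (11). Since $s\log2\le Rm$, dividing by $RmL$ gives (9). ∎

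## Appendix E: Proof of Lemma 4

Draw all symbols independently and uniformly from a centered square grid with $\lfloor\sqrt\rho\rfloor^2$ points and spacing $R^{-1/2}$. Each symbol has energy at most $\rho/(2R)$ and entropy at least $L-\log4$.

Each source sends $qn_0\le Rm/s$ symbols. In the prefix scheme $n_1\ge\sqrt{mK/R}\ge K$, so the prefixes at most double the energy. Both schemes therefore satisfy Definition 1.

Let $\tilde{\mathbf Y}$ be the retained subcarrier outputs. We use the standard inequality [21]

$$
I(\mathbf c;\mathbf Y)\ge I(\mathbf c;\tilde{\mathbf Y}\mid\mathbf h)-I(\mathbf h;\tilde{\mathbf Y}\mid\mathbf c).\tag{18}
$$

*The first term.* Given $\mathbf h$, the subcarrier uses are independent. One that is shared by $R'\le R$ sources has output $\mathbf y=\mathbf G\mathbf x+\mathbf e$, with $\mathbf G$ as in Lemma 5(c).

Following Ozarow and Wyner [20], add to $\mathbf x$ an independent vector $\mathbf u$ that is uniform on a grid cell. Then $\mathbf x+\mathbf u-\mathbf G^+\mathbf y$ has covariance at most $\mathbf I/R+(\mathbf G^*\mathbf G)^{-1}$. Hence

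$$
\mathsf H(\mathbf x\mid\mathbf y,\mathbf G)\le R'\log(\pi e)+\mathbb E\log\det(\mathbf I+\mathbf G^*\mathbf G/R)-\mathbb E\log\det(\mathbf G^*\mathbf G/R)\le5R,
$$

by Jensen's inequality and Lemma 5(c). There are at most $m$ subcarrier uses, so the first term in (18) is at least $qsn_0L-7Rm$.

*The second term.* It equals $R\,\mathbb E\log\det(\mathbf I+\mathbf M^*\mathbf M)$. Here $\mathbf M$ maps the standardized taps of one antenna to its retained outputs, and $\|\mathbf M\|_F^2\le m\rho$.

Suppose that for every $\mathbf c$, removing a subspace of dimension at most $k$ from the range of $\mathbf M$ leaves squared Frobenius norm at most $m$. This subspace has dimension at most $m$ as well, so Lemma 5(b) bounds the second term by $R(kL+3m)$. Therefore

$$
I(\mathbf c;\mathbf Y)/R\ge(qsn_0/R-k)L-10m.\tag{19}
$$

*Prefix scheme.* Each source's channel enters only through its values at $n_0$ subcarriers. So we may take $k=sn_0\le s+\sqrt{RmK}$. Moreover,

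$$
m-qsn_0/R\le m-q(n_1-1)\le n_1+K+qK .
$$

We have $n_1\le sn_0$, $K\le\sqrt{RmK}$ and $qK\le mK/n_1\le\sqrt{RmK}$. Now (19) gives the claim.

*Narrowband scheme.* Here $sn_0\ge Rm-s$, and $k=sK$ is always admissible.

The frequencies of one source have the form $\zeta_0e^{\mathrm i\theta}$ with $|\theta|\le\pi R/s$. Put $\alpha=\pi RK/s$ and $x=L/\alpha$. For $u<K$, the function $e^{\mathrm iu\theta}$ differs from its Taylor polynomial of degree less than $p$ by at most $\alpha^p/p!\le(e\alpha/p)^p$. Take

$$
p=\Big\lceil e^2\Big(\alpha+\frac{L}{\log(e+x)}\Big)\Big\rceil .\tag{20}
$$

Since $\log(e+x)\le\sqrt{e+x}$, we have $p/(e\alpha)\ge\sqrt{e+x}$. The error is thus at most $(e+x)^{-p/2}\le\rho^{-1/2}$.

Remove, for each $i$, the entrywise products of $\mathbf c_i$ with polynomials in $\theta$ of degree less than $p$. The remainder of $\mathbf M$ has squared Frobenius norm at most $\sum_i\|\mathbf c_i\|_2^2/\rho\le m$. So $k=sp$ is admissible. Finally, $\log(e+x)\ge\pi^{-1}\log(e+\pi x)$, which gives

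$$
sp\le C\Big(s+RK+\frac{sL}{\log(e+sL/(RK))}\Big).
$$

Use $k=s\min\{K,p\}$ in (19). ∎

## Appendix F: Proofs of Theorem 2 and Corollary 1

*Theorem 2(a).* Use the scheme with the smaller $\Lambda'$. Since $R=1$, the sources occupy disjoint subcarriers. Fix a source, and let $H_j\sim\mathcal{CN}(0,1)$ be its gain on subcarrier $j$. A data symbol $x$ is sent as $\sqrt{\rho/2}\,x$. We first construct estimates $\hat H_j$ whose mean squared error, averaged over the data symbols, is $O(1/\rho)$.

In the prefix scheme, send the constant $\sqrt{\rho/2}$ in the first window and data in the others. This gives $\mathbb E|\hat H_j-H_j|^2=2/\rho$ and uses $sn_0=O(\Lambda)$ further samples.

In the narrowband scheme, let $p'=\min\{K,p\}$ with $p$ from (20). By Appendix E, $\mathbf H=\mathbf v+\boldsymbol\delta$, where $\mathbf v$ lies in a fixed subspace $S\subseteq\mathbb C^{n_0}$ of dimension at most $p'$, and $\mathbb E|\delta_j|^2\le1/\rho$.

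Apply Lemma 7 to the real span of the all-ones vector and the real and imaginary parts of the vectors in $S$. At most $8p'+4$ weights are nonzero, and $\sum_jw_j\le9n_0$. Send pilots $\sqrt{\rho w_j/18}$ on these subcarriers and data on the rest. The energy is at most $n_0\rho$, and $sd\ge m-C\Lambda\ge m/2$.

Let $\hat{\mathbf H}\in S$ be the least-squares fit to the pilot outputs. Then

$$
\frac\rho{18}\,\mathbb E\|\hat{\mathbf H}-\mathbf v\|_2^2\le\sum_{j:\,w_j>0}\Big(\frac{\rho w_j}{18}\mathbb E|\delta_j|^2+1\Big)\le\frac32n_0 .
$$

Hence $\mathbb E\|\hat{\mathbf H}-\mathbf H\|_2^2\le56n_0/\rho$, while $d\ge n_0/2$.

In both schemes, divide each data output by $\sqrt{\rho/2}\,\hat H_j$ and project the result onto $\mathbb D$. Put $\eta_j=|\hat H_j-H_j|+\sqrt{2/\rho}\,|e_j|$, where $e_j$ is the noise on that output. Considering separately the cases $|\hat H_j|\ge|H_j|/2$ and $|\hat H_j|<|H_j|/2$ gives

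$$
|\hat x_j-x_j|\le4\eta_j/|H_j| .
$$

Since $\mathbb E|H_j|^{-1}=\sqrt\pi$, the Cauchy–Schwarz inequality yields $\mathbb E|\hat x_j-x_j|^{1/2}\le C(\mathbb E\eta_j^2)^{1/4}$. Averaging over the data symbols and applying Jensen's inequality proves (6) with an absolute constant.

*Theorem 2(b).* Let $\mathcal G=\mathbb D\cap\rho^{-1/2}\mathbb Z[\mathrm i]$. Then $|\mathcal G|\ge\rho/2$, and $|\mathcal G|\le\rho^2$ for large $\rho$. Draw all symbols independently and uniformly from $\mathcal G$.

Round each estimate to the nearest point $\tilde x$ of $\mathcal G$, which at most doubles its error. The Gaussian integer $z=\sqrt\rho(\tilde x-x)$ satisfies

$$
\mathsf H(z)\le\mathbb E|z|^{1/2}+\log\sum_{z'\in\mathbb Z[\mathrm i]}e^{-|z'|^{1/2}} .
$$

By (6), $I(\mathbf c;\mathbf Y)\ge sd(L-C\gamma)$. For $\rho\ge C_\gamma$, inequality (7) then forces $sd\le2m$. So the code satisfies Definition 1, and (4) gives the claim.

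*Corollary 1.* For packets of $b$ nats, independence and Fano's inequality give

$$
(1-\epsilon)sb\le I(\mathbf c;\mathbf Y)+s\log2 .
$$

By (7) and $2(1+\rho)\le\rho^2$, this implies $sb\le4mL$. So Definition 1 applies, and (4) proves the upper bound.

For the lower bound we may assume the hypothesis of Theorem 2(a), since otherwise the claim is trivial after enlarging $C$. Let $\gamma\ge1$ be the accuracy obtained there. Consider the metric

$$
D(\mathbf x,\mathbf x')=\rho^{1/4}\sum_j|x_j-x_j'|^{1/2}.
$$

By Markov's inequality, $D(\hat{\mathbf x}_i,\mathbf x_i)\le\gamma d/\epsilon$ with probability at least $1-\epsilon$. Put $t=2\gamma/\epsilon$. A ball of radius $td$ centered in $\mathcal G^d$ contains at most

$$
e^d\Big(\sum_{z\in\mathbb Z[\mathrm i]}e^{-|z|^{1/2}/t}\Big)^d\le(Ct^4)^d
$$

points of $\mathcal G^d$. Greedy selection therefore gives a codebook with minimum distance greater than $td$ and logarithmic size at least $d(L-C\log(1/\epsilon))$. Nearest-codeword decoding of $\hat{\mathbf x}_i$ fails with probability at most $\epsilon$. Since $m-C\Lambda\le sd\le m$, the lower bound follows. ∎
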